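\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\CRPS{{\rm CRPS}}
\def\Var{{\rm Var}}
\def\R{{\mathbb R}}
\def\K{{\mathcal K}}
\def\q{{\bf q}}

\title{Exact Mixability of the Continuous Ranked Probability Score
on the Real Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online aggregation of probability forecasts under the Continuous Ranked
Probability Score ($\CRPS$). If all forecasts and outcomes are confined to an interval
$[a,b]$, this loss is known to be mixable, and the regret with respect to $N$ experts
is at most $\frac{b-a}{2}\ln N$. We prove that $\CRPS$ is mixable on the whole real
line, for arbitrary outcomes, when the tails of the experts' forecasts are uniformly
$O(1/u)$. For classes of forecasts given by bounds on the two tails we find the exact
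mixability constant and an explicit aggregation rule that attains it. In particular,
if the expected excess of each forecast beyond either end of $[a,b]$ is at most $\beta$,
then the regret is at most $(\frac{b-a}{2}+2\beta)\ln N$, and no algorithm has a smaller
coefficient. The learner need not know $a$, $b$ or $\beta$. For tails $u^{-\alpha}$ with
$\frac12<\alpha<1$ the minimax regret over $T$ steps is of order
$T^{1/\alpha-1}(\ln N)^{2-1/\alpha}$.
\end{abstract}

\section{Introduction}

Forecasts of precipitation, river flow, prices and electrical load are often issued
as probability distributions. A standard way to compare a distribution function $F$
with the observed value $y$ is the Continuous Ranked Probability Score (\citealt{MW76})
$$
\CRPS(F,y)=\int_{-\infty}^{\infty}(F(u)-H_y(u))^2du,
$$
where $H_y(u)=1$ for $u\ge y$ and $H_y(u)=0$ otherwise.

We work in the framework of prediction with expert advice (\citealt{Vov90,Vov98,CBL06}).
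At each step a learner sees $N$ distribution functions and merges them into one.
Its regret is the amount by which its total loss exceeds that of the best expert.

\citet{VT19,VT21} proved that $\CRPS$ is $\frac{2}{b-a}$-mixable when all outcomes
and forecasts are located in $[a,b]$, which gives the regret bound $\frac{b-a}{2}\ln N$;
see also \citet{DK19}. Their proof treats each threshold $u$ as a separate square loss
game and joins the thresholds by H\"older's inequality, as in \citet{ABDK19}.
\citet{KVB21} extended this argument to integrals of mixable losses with respect to a
finite measure. On the real line this covers $\CRPS$ with an integrable weight, but not
$\CRPS$ itself. The recent bounds of \citet{Dha26} also rest on a bounded interval and
on the rate $\frac{2}{b-a}$. Other guarantees for $\CRPS$, such as those of
\citet{BZ23} and \citet{DZ24}, concern the risk under a stochastic model of the outcomes.

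A bounded interval excludes Gaussian, log-normal and Pareto forecasts. Even when such
an interval exists, its length can be far larger than the spread of the forecasts.
In this paper we remove it. The outcomes are arbitrary real numbers, and $b-a$ is replaced
by a quantity which depends only on the experts' forecasts. Let $\rho(F)$ be the best
constant in the inequality $\Var_F\,\phi\le\rho\int\phi'(u)^2du$. Our main result
(Theorem~\ref{th-main} in Section~\ref{sec-main}) says that on any class $\K$ of forecasts
defined by bounds on tail probabilities or on expected excesses, $\CRPS$ is
$\frac1\kappa$-mixable with
$$
\kappa=2\sup_{F\in\K}\rho(F).
$$
Hence the regret is at most $\kappa\ln N$. The aggregation rule is new: the learner's
forecast is read off the slope of the greatest convex minorant of the superprediction
function. The class need not be known in advance (Theorem~\ref{th-regret}).

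In Section~\ref{sec-lower} we show that the coefficient $\kappa$ is optimal among all
algorithms if the class is closed under moving mass to a central point.
In Section~\ref{sec-ex} we compute the following optimal coefficients. Here $X$ is
distributed according to an expert's forecast and $x_+=\max(x,0)$.
\begin{center}
\begin{tabular}{ll}
\hline
Condition on each forecast & $\kappa$\\
\hline
$E(a-X)_+\le\beta$ and $E(X-b)_+\le\beta$ & $(b-a)/2+2\beta$\\
$E(m-X)_+^r\le\sigma^r$ and $E(X-m)_+^r\le\sigma^r$, where $r\ge1$ & $2^{1/r}\sigma$\\
$\Pr(X<m-u)\le\gamma/u$ and $\Pr(X>m+u)\le\gamma/u$ for $u>0$ & $8\gamma$\\
\hline
\end{tabular}
\end{center}
The bound of V'yugin and Trunov is the case $\beta=0$ of the first line. The last line
includes Cauchy forecasts, which have no mean. It is also the limit of what is possible:
for classes with the closure property above, a time-independent bound exists if and only
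if the tails are uniformly $O(1/u)$. For heavier power tails we find the order of the
minimax regret in both $T$ and $N$.

\section{Preliminaries}\label{sec-prelim}

\subsection{Online learning with $\CRPS$}

We write $\|\cdot\|$ for the norm of $L^2(\R)$. Distribution functions are
right-continuous, and $E_F$ and $\Var_F$ denote the mean and the variance under $dF$.
The decision space $\Gamma$ consists of all distribution functions with
$\|F-H_0\|<\infty$, that is, those for which $\CRPS(F,y)=\|F-H_y\|^2$ is finite.
Fix a nonempty class $\K\subseteq\Gamma$ and consider the following game.

\medskip
\noindent{\bf Protocol 1}
{\small
\medskip\hrule\medskip
\noindent{\bf FOR} $t=1,\dots,T$
\begin{enumerate}
\item The experts announce $F_{1,t},\dots,F_{N,t}\in\K$.
\item The learner announces $F_t\in\Gamma$.
\item An arbitrary outcome $y_t\in\R$ is announced.
\end{enumerate}
\noindent{\bf ENDFOR}
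\medskip\hrule\medskip
}

Put $L_T=\sum_{t=1}^T\CRPS(F_t,y_t)$ and $L^i_T=\sum_{t=1}^T\CRPS(F_{i,t},y_t)$.
The regret is $R_T=L_T-\min_iL^i_T$. The minimax regret $R^*_T(N,\K)$ is the infimum,
over measurable strategies of the learner, of the supremum of $R_T$ over the experts'
forecasts and the outcomes.

We use three elementary identities. For $F\in\Gamma$ and all $y,z$,
\begin{equation}\label{slope}
\CRPS(F,y)-\CRPS(F,z)=\int_z^y(2F(u)-1)du.
\end{equation}
If $dF$ has bounded support and $G\in\Gamma$, then $E_FH_Y(u)=F(u)$ gives
\begin{equation}\label{proper}
E_F\CRPS(G,Y)=E_F\CRPS(F,Y)+\|F-G\|^2.
\end{equation}
If $dF$ and $dG$ have bounded supports and $\phi$ is Lipschitz, then integration by
parts gives
\begin{equation}\label{parts}
E_F\phi-E_G\phi=-\int\phi'(u)(F(u)-G(u))du.
\end{equation}

\subsection{Aggregating Algorithm (AA)}

For a learning rate $\eta>0$, forecasts $F_1,\dots,F_N$ and a probability vector
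$\q=(q_1,\dots,q_N)$, the superprediction function is
\begin{equation}\label{super}
g(y)=-\frac1\eta\ln\sum_{i=1}^Nq_ie^{-\eta\CRPS(F_i,y)}.
\end{equation}
Following \citet{Vov98}, we call $\CRPS$ {\it $\eta$-mixable on $\K$} if for all $N$,
all $F_1,\dots,F_N\in\K$ and all $\q$ there is $F\in\Gamma$ such that
\begin{equation}\label{mix}
\CRPS(F,y)\le g(y)\quad\mbox{for all }y\in\R.
\end{equation}
Let $\kappa(\K)$ be the infimum of $1/\eta$ over such $\eta$, with $\inf\emptyset=\infty$.

{\bf Regret analysis.} We recall the standard argument for non-increasing rates
$\eta_1\ge\eta_2\ge\dots$ (see \citealt{REGK14}). At step $t$, AA forms the superprediction
$g_t$ with rate $\eta_t$ and weights proportional to $e^{-\eta_tL^i_{t-1}}$. The function
$\Phi_t(\eta)=-\frac1\eta\ln\bigl(\frac1N\sum_ie^{-\eta L^i_t}\bigr)$ is non-increasing in
$\eta$ by the power mean inequality. Therefore, with $\eta_0=\eta_1$,
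$$
g_t(y_t)=\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)\le\Phi_t(\eta_t)-\Phi_{t-1}(\eta_{t-1}).
$$
If the learner satisfies (\ref{mix}) at every step, summation gives
\begin{equation}\label{aa}
L_T\le\Phi_T(\eta_T)\le\min_iL^i_T+\frac{\ln N}{\eta_T}.
\end{equation}

\section{Aggregation of probability forecasts on the real line}\label{sec-main}

\subsection{Spread and tail classes}

A {\it test function} is a bounded Lipschitz function $\phi$ on $\R$ with
$\|\phi'\|<\infty$. The {\it spread} of a forecast and of a class are
$$
\rho(F)=\sup\{\Var_F\,\phi:\ \phi\mbox{ is a test function},\ \|\phi'\|=1\},
\qquad\rho(\K)=\sup_{F\in\K}\rho(F).
$$
For example, the Cauchy--Schwarz inequality shows that for $a\le b$
\begin{equation}\label{two}
\rho((1-p)H_a+pH_b)=p(1-p)(b-a).
\end{equation}
The spread compares the curvature of the expected $\CRPS$ at $F$ with that of the expected
logarithmic loss. For finitely many outcomes and unrestricted forecasts,
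\citet{ERW12} showed that such a comparison determines the mixability constant.
Their criterion cannot be used directly here, because we restrict only the experts, while
the spread over all distributions of the outcome is infinite.

For $z\in\R$ and $p\in[0,1]$ define the {\it tail functionals}
$$
\tau^+_{z,p}(F)=\int_z^\infty(1-F(u)-p)_+du,\qquad
\tau^-_{z,p}(F)=\int_{-\infty}^z(F(u)-p)_+du.
$$
A {\it tail class} is the set of all $F\in\Gamma$ that satisfy a given family, finite or
infinite, of inequalities of the form $\tau^+_{z,p}(F)\le c$ or $\tau^-_{z,p}(F)\le c$.
Tail functionals are convex, so tail classes are convex.

Two kinds of inequalities will be used. For $X$ with distribution function $F$,
the condition $\tau^+_{z,0}(F)\le c$ means $E(X-z)_+\le c$, and the condition
$\tau^+_{z,p}(F)\le0$ means $\Pr(X>z)\le p$. In the same way $\tau^-$ expresses bounds on
$E(z-X)_+$ and $\Pr(X<z)$.

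\subsection{Mixability of $\CRPS$}

The function $g$ in (\ref{super}) is continuous and nonnegative. Its greatest convex
minorant $\check g$ is therefore a finite convex function on $\R$. Let $\check g'_+$ be
the right derivative of $\check g$.

\begin{theorem}\label{th-main}
Let $\K$ be a tail class, and let $\eta>0$ satisfy $2\eta\rho(\K)\le1$. Then $\CRPS$ is
$\eta$-mixable on $\K$. For any $F_1,\dots,F_N\in\K$ and any $\q$, the forecast
\begin{equation}\label{rule}
F(u)=\frac{1+\check g'_+(u)}{2}
\end{equation}
belongs to $\K$ and satisfies (\ref{mix}).
\end{theorem}

The rule has a simple meaning. By (\ref{slope}), $g'=2B-1$ almost everywhere, where
$$
B(u)=\frac{\sum_iq_ie^{-\eta\CRPS(F_i,u)}F_i(u)}{\sum_iq_ie^{-\eta\CRPS(F_i,u)}}.
$$
At the threshold $u$ the experts are thus averaged with the weights they would receive
if the outcome were $u$. The function $B$ need not be monotone, and (\ref{rule}) is its
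isotonic regression (see \citealt{BBBB72}).

\medskip
{\it Proof.} We need two lemmas. The first shows that the rule preserves all tail
bounds and puts its mass where $\check g$ touches $g$.

\begin{lemma}\label{lem-rule}
For any $\eta>0$, $F_1,\dots,F_N\in\Gamma$ and $\q$, the function $F$ defined by
(\ref{rule}) has the following properties.
\begin{enumerate}
\item[(a)] $F\in\Gamma$, and $\tau(F)\le\max_i\tau(F_i)$ for every tail functional $\tau$.
\item[(b)] $\check g(y)=g(y)$ for $dF$-almost all $y$.
\end{enumerate}
\end{lemma}
{\it Proof.} (a) The function $F$ is non-decreasing and right-continuous, and
\begin{equation}\label{gslope}
\check g(y)-\check g(z)=\int_z^y(2F(u)-1)du.
\end{equation}
The tail functionals make sense for any such function. Fix $z$ and $p$, and suppose that
$c=\max_i\tau^+_{z,p}(F_i)$ is finite. Since $2F_i-1=(1-2p)-2(1-F_i-p)$,
identity (\ref{slope}) gives
$$
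\CRPS(F_i,y)\ge\CRPS(F_i,z)+(1-2p)(y-z)-2c\qquad(y\ge z)
$$
for every $i$. Substituting this in (\ref{super}) and using $g(z)\ge\check g(z)$, we get
$$
g(y)\ge l(y):=\check g(z)+(1-2p)(y-z)-2c\qquad(y\ge z).
$$
Consider the function equal to $\check g$ on $(-\infty,z]$ and to $\max(\check g,l)$ on
$[z,\infty)$. The two pieces are convex, and they agree at $z$ because $l(z)\le\check g(z)$.
The right derivative at $z$ is at least $\check g'_+(z)$. So this function is a convex
minorant of $g$, and it cannot exceed $\check g$. Hence $l\le\check g$ on $[z,\infty)$.
By (\ref{gslope}) this says that
$$
\int_z^y(1-F(u)-p)du\le c\qquad(y\ge z).
$$
The integrand is non-increasing, so the supremum of the left side over $y$ is
$\tau^+_{z,p}(F)$. The proof for $\tau^-_{z,p}$ is the mirror image, with
$l(y)=\check g(z)+(1-2p)(z-y)-2c$ on $y\le z$.

Apply the bound for $\tau^+_{z,p}$ with $p=1-\min_iF_i(z)$. Then $c=0$, and
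right-continuity gives $F(z)\ge\min_iF_i(z)$. The bound for $\tau^-_{z,p}$ with
$p=\max_iF_i(z)$ gives $F(u)\le\max_iF_i(z)$ for $u<z$, and we let $z\downarrow u$.
Thus $\min_iF_i\le F\le\max_iF_i$, which implies $F\in\Gamma$.

(b) Let $\check g(y)<g(y)$. By continuity, the chord of $\check g$ over a small interval
around $y$ lies below $g$. Replacing $\check g$ by this chord on the interval gives another
convex minorant of $g$. By maximality $\check g$ coincides with the chord, so $F$ is constant
near $y$. Hence the open set $\{\check g<g\}$ has $dF$-measure zero.~QED

\medskip
The second lemma is the main step. An inequality of this form is known as the central
condition, or stochastic mixability; see \citet{EGMRW15} for its general relation to
mixability. The point is that for $\CRPS$ it follows from a bound on variances alone,
with no loss in the constant.

\begin{lemma}\label{lem-key}
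Let $F,G\in\Gamma$ and $M=\frac23F+\frac13G$. If $\eta>0$ and $2\eta\rho(M)\le1$, then
\begin{equation}\label{key}
E_F\,e^{\eta(\CRPS(F,Y)-\CRPS(G,Y))}\le1.
\end{equation}
\end{lemma}
{\it Proof.} Put $\psi(x)={\rm sign}(x)\sqrt{2(e^x-1-x)}$. This function is smooth,
because $2(e^x-1-x)/x^2$ extends to a positive analytic function. It satisfies
$\psi\psi'=e^x-1$ and
\begin{equation}\label{psi}
\psi'(x)^2\le1+\frac23(e^x-1).
\end{equation}
Indeed, $\psi'(0)=1$, and for $v=e^x\ne1$ inequality (\ref{psi}) is equivalent to
$$
\chi(v):=v-1-\ln v-\frac{3(v-1)^2}{2(2v+1)}\ge0.
$$
This holds since $\chi(1)=0$ and $\chi'(v)=\frac{(v-1)^3}{v(2v+1)^2}$.\footnote{After the
change $v\to1/v$ this is the elementary inequality used in a classical proof of Pinsker's
inequality; see \citet{Tsy09}.}

Assume first that $dF$ and $dG$ have bounded supports. Put
$$
f(y)=\eta(\CRPS(F,y)-\CRPS(G,y)).
$$
By (\ref{slope}) and (\ref{proper}), $f$ is a test function with
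\begin{equation}\label{f}
f'=2\eta(F-G)\mbox{ almost everywhere},\qquad E_Ff=-\eta\|F-G\|^2.
\end{equation}
The continuous function $c\mapsto E_M\psi(f-c)$ is nonnegative at $c=\inf f$ and
nonpositive at $c=\sup f$. Choose $c$ at which it vanishes, and put $k=f-c$. Then $\psi(k)$
is a test function with mean zero under $M$, so
\begin{equation}\label{step1}
E_M\psi(k)^2\le\frac1{2\eta}\int\psi'(k)^2(k')^2du=2\eta\int\psi'(k)^2(F-G)^2du.
\end{equation}
We have $F-M=\frac13(F-G)$ and $(\psi(k)^2)'=4\eta(e^k-1)(F-G)$. By (\ref{parts}),
\begin{equation}\label{step2}
E_F\psi(k)^2-E_M\psi(k)^2=-2\eta\int\frac23(e^k-1)(F-G)^2du.
\end{equation}
Adding (\ref{step1}) and (\ref{step2}) and applying (\ref{psi}), we obtain
$E_F\psi(k)^2\le2\eta\|F-G\|^2$. Now $\ln x\le x-1$ and (\ref{f}) give
$$
\ln E_Fe^f=c+\ln E_Fe^k\le c+E_F(e^k-1)=E_Ff+\frac12E_F\psi(k)^2\le0.
$$

In the general case let $F^{(n)},G^{(n)},M^{(n)}$ be the images of $F,G,M$ under the
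projection $\pi_n$ of $\R$ onto $[-n,n]$. Then $M^{(n)}=\frac23F^{(n)}+\frac13G^{(n)}$. Also
$\rho(M^{(n)})\le\rho(M)$, because $\|(\phi\circ\pi_n)'\|\le\|\phi'\|$. The measures
$dF^{(n)}$ and $dF$ coincide on $(-n,n)$, so the case already proved yields
$$
\int_{(-n,n)}\exp\Bigl(\eta\int_{-n}^n\bigl[(F-H_y)^2-(G-H_y)^2\bigr]du\Bigr)dF(y)\le1.
$$
Fatou's lemma gives (\ref{key}) as $n\to\infty$.~QED

\medskip
We can now finish the proof of Theorem~\ref{th-main}. By Lemma~\ref{lem-rule}(a),
$F\in\K$. Comparing (\ref{slope}) with (\ref{gslope}), we see that
$\CRPS(F,y)=\check g(y)+\Delta$ for all $y$, where $\Delta$ is a constant.
By Lemma~\ref{lem-rule}(b),
\begin{equation}\label{delta}
\CRPS(F,y)-g(y)=\Delta\quad\mbox{for $dF$-almost all }y.
\end{equation}
The class $\K$ is convex, so it contains $\frac23F+\frac13F_i$, and Lemma~\ref{lem-key}
applies to each pair $F,F_i$. Consequently,
$$
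e^{\eta\Delta}=E_Fe^{\eta(\CRPS(F,Y)-g(Y))}
=\sum_{i=1}^Nq_iE_Fe^{\eta(\CRPS(F,Y)-\CRPS(F_i,Y))}\le1.
$$
Thus $\Delta\le0$, and $\CRPS(F,y)\le\check g(y)\le g(y)$ for all $y$.~QED

\medskip
{\bf Universality of the rule.} For arbitrary $F_i\in\Gamma$, $\q$ and $\eta$, the rule
(\ref{rule}) satisfies (\ref{mix}) whenever some $G\in\Gamma$ does. Indeed, by (\ref{delta})
the function $f=\CRPS(F,\cdot)-\CRPS(G,\cdot)$ is then at least $\Delta$ on the support of
$dF$. Take an increasing sequence of closed intervals with endpoints in this support whose
union covers it, and let $P_n$ be the image of $F$ under the projection onto the $n$th
interval. Then $\|P_n-F\|\to0$, and (\ref{proper}) gives
$\Delta\le E_{P_n}f\le\|P_n-F\|^2$. So $\Delta\le0$.

\subsection{Learning with an unknown scale}

The learner sees the experts' forecasts before it predicts. It can therefore choose
the learning rate online.

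\medskip
\noindent{\bf Protocol 2}
{\small
\medskip\hrule\medskip
\noindent{\bf FOR} $t=1,\dots,T$
\begin{enumerate}
\item Given $F_{1,t},\dots,F_{N,t}$, take a tail class $\K_t$ of finite spread that contains
them and a positive number $s_t\ge2\rho(\K_t)$. Put $\eta_t=1/\max(s_1,\dots,s_t)$.
\item Form $g_t$ by (\ref{super}) with rate $\eta_t$ and weights proportional to
$e^{-\eta_tL^i_{t-1}}$.
\item Announce the forecast $F_t$ obtained from $g_t$ by (\ref{rule}).
\item After $y_t$ is announced, put $L^i_t=L^i_{t-1}+\CRPS(F_{i,t},y_t)$, where $L^i_0=0$.
\end{enumerate}
\noindent{\bf ENDFOR}
\medskip\hrule\medskip
}

An explicit choice of $s_t$ is given in Corollary~\ref{cor-scale} below.

\begin{theorem}\label{th-regret}
For every $T$, every expert $i$ and all real outcomes, Protocol 2 guarantees
$$
\sum_{t=1}^T\CRPS(F_t,y_t)\le\sum_{t=1}^T\CRPS(F_{i,t},y_t)
+\Bigl(\max_{t\le T}s_t\Bigr)\ln N.
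$$
In particular, $R^*_T(N,\K)\le2\rho(\K)\ln N$ for every tail class $\K$ of finite spread.
\end{theorem}
{\it Proof.} The rates are non-increasing and $2\eta_t\rho(\K_t)\le1$. By
Theorem~\ref{th-main}, (\ref{mix}) holds at every step, so (\ref{aa}) applies.~QED

\section{Lower bound for the regret}\label{sec-lower}

Some richness of the class is needed for a lower bound, since a class with one element
has zero regret whatever its spread. Call $\K$ {\it solid with center $m$} if it is closed
under moving mass to $m$: whenever $F\in\K$ and $G$ is a distribution function with
$dG\le dF$ on $\R\setminus\{m\}$, we have $G\in\K$.

Let $\nu_N$ be the expected maximum of $N$ independent standard normal variables.
It is positive for $N\ge2$, and $\nu_N^2/(2\ln N)\to1$ as $N\to\infty$
(see \citealt{CBL06}).

\begin{theorem}\label{th-lower}
For every solid class $\K$ and every $N\ge2$,
\begin{equation}\label{lower}
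\liminf_{T\to\infty}R^*_T(N,\K)\ge\rho(\K)\nu_N^2,
\end{equation}
and $\kappa(\K)\ge2\rho(\K)$. If $\K$ is a solid tail class, then
$$
\kappa(\K)=2\rho(\K)=\lim_{N\to\infty}\frac{\sup_TR^*_T(N,\K)}{\ln N}.
$$
\end{theorem}
{\it Proof.} We use random outcomes and randomly perturbed experts, a method due to
\citet{HKW98}. We may assume $\rho(\K)>0$. Let $0<\rho_0<\rho(\K)$. Take $F\in\K$ and a test
function $\phi$ with $\|\phi'\|=1$ and $\Var_F\,\phi>\rho_0$. Obtain $P$ from $F$ by moving
to $m$ all the mass outside $[m-n,m+n]$ and the fraction $1/n$ of the rest. Fix $n$ so large
that $v=\Var_P\,\phi>\rho_0$, and subtract a constant from $\phi$ so that $E_P\phi=0$. Define
$$
h(u)=\int_{(-\infty,u]}\phi\,dP,\qquad k(y)=\int h(u)(P(u)-H_y(u))du.
$$
The function $h$ has bounded support, $k$ is bounded, $k'=h$ almost everywhere, and
$E_Pk=0$. If $|\epsilon|\sup|\phi|\le1/n$, then $(1+\epsilon\phi)dP$ is a probability measure
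not exceeding $dF$ outside $m$. Its distribution function $P+\epsilon h$ thus belongs to $\K$,
and
\begin{equation}\label{expand}
\CRPS(P+\epsilon h,y)=\CRPS(P,y)+2\epsilon k(y)+\epsilon^2\|h\|^2.
\end{equation}
Put $V=E_Pk^2$. Integration by parts and the Cauchy--Schwarz inequality give
$$
v=\int\phi\,dh=-\int\phi'h\,du\le\|h\|,\qquad
\|h\|^2=-\int k\,dh=-E_P(k\phi)\le\sqrt{Vv}.
$$
Hence $V/\|h\|^2\ge\|h\|^2/v\ge v>\rho_0$.

Draw the outcomes from $P$ and draw uniform signs $\xi_{i,t}=\pm1$, all independently.
Fix $\theta>0$ and, for large $T$, put $F_{i,t}=P-\theta T^{-1/2}\xi_{i,t}h$. By
(\ref{proper}) the expected loss of any learner is at least that of the constant forecast
$P$. So (\ref{expand}) gives
$$
R^*_T(N,\K)\ge2\theta\,E\max_i\frac1{\sqrt T}\sum_{t=1}^T\xi_{i,t}k(y_t)-\theta^2\|h\|^2.
$$
The vectors $(\xi_{i,t}k(y_t))_{i\le N}$ are independent and identically distributed, with
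mean zero and covariance $V$ times the identity. The maximum has second moment at most $NV$,
so it is uniformly integrable. By the central limit theorem the right side tends to
$2\theta\sqrt V\nu_N-\theta^2\|h\|^2$. For $\theta=\sqrt V\nu_N/\|h\|^2$ this equals
$V\nu_N^2/\|h\|^2>\rho_0\nu_N^2$, which proves (\ref{lower}).

If $\CRPS$ is $\eta$-mixable on $\K$, then AA with the rule (\ref{rule}) has regret at most
$\eta^{-1}\ln N$. Hence $\eta^{-1}\ln N\ge\rho(\K)\nu_N^2$ for all $N$, and
$\eta^{-1}\ge2\rho(\K)$. The last assertion now follows from Theorems~\ref{th-main}
and~\ref{th-regret}.~QED

\section{Examples}\label{sec-ex}

\subsection{Exact constants}

\begin{theorem}\label{th-const}
Let $a\le b$, $\beta\ge0$, $m\in\R$, $r\ge1$ and $\sigma,\gamma>0$. Let $\K$ consist of the
distribution functions of all random variables $X$ satisfying one of the following conditions.
\begin{enumerate}
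\item[(i)] $E(a-X)_+\le\beta$ and $E(X-b)_+\le\beta$. Then $\kappa(\K)=\frac{b-a}2+2\beta$.
\item[(ii)] $E(m-X)_+^r\le\sigma^r$ and $E(X-m)_+^r\le\sigma^r$. Then
$\kappa(\K)=2^{1/r}\sigma$.
\item[(iii)] $\Pr(X<m-u)\le\gamma/u$ and $\Pr(X>m+u)\le\gamma/u$ for all $u>0$. Then
$\kappa(\K)=8\gamma$.
\end{enumerate}
In each case $\kappa(\K)=2\rho(\K)$ and $\sup_TR^*_T(N,\K)\le\kappa(\K)\ln N$, and the ratio
of the two sides of this inequality tends to $1$ as $N\to\infty$ (unless $\kappa(\K)=0$).
\end{theorem}
{\it Proof.} All three classes are solid, and (i) and (iii) are tail classes. In these two
cases it suffices to compute $\rho(\K)$. We take $m=0$.

(i) Let $X$ have distribution function $F\in\K$ and mean $\mu$. By the Cauchy--Schwarz
inequality,
$$
(\phi(x)-\phi(\mu))^2\le(x-\mu)_+\int_\mu^\infty(\phi')^2du
+(\mu-x)_+\int_{-\infty}^\mu(\phi')^2du.
$$
Since $E(X-\mu)_+=E(\mu-X)_+$, it follows that $\rho(F)\le E(X-\mu)_+$. With
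$p=\Pr(X>\mu)$,
\begin{align*}
E(X-\mu)_+&=(1-p)E[X1_{X>\mu}]-pE[X1_{X\le\mu}]\\
&\le(1-p)(pb+\beta)-p((1-p)a-\beta)\le\frac{b-a}4+\beta.
\end{align*}
By (\ref{two}) the forecast $\frac12(H_{a-2\beta}+H_{b+2\beta})\in\K$ has exactly this spread.

(ii) Put $x_0=2^{1/r}\sigma$ and $b=x_0(1-1/r)$. The tangent to $x_+^r$ at $x_0$ gives
$x_+^r\ge rx_0^{r-1}(x-b)_+$. Hence $\K$ is contained in the class (i) with $a=-b$ and
$\beta=x_0/(2r)$, whose constant is $b+2\beta=x_0$. On the other hand, $\K$ contains
$\frac12(H_{-x_0}+H_{x_0})$, which has spread $x_0/2$. Theorem~\ref{th-lower} gives the
matching lower bounds.

(iii) Let $J(x)=\int_0^x|\phi'|du$. Hardy's inequality states that
$\int_0^\infty(J(u)/u)^2du\le4\int_0^\infty J'(u)^2du$. Together with the Cauchy--Schwarz
inequality it gives
$$
E[(\phi(X)-\phi(0))^21_{X>0}]\le\int_0^\infty2J(u)J'(u)\Pr(X>u)du
\le4\gamma\int_0^\infty(\phi')^2du.
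$$
The same holds on the negative half-line, so $\rho(\K)\le4\gamma$. Conversely, let $F\in\K$
have density $\gamma/u^2$ on $|u|>2\gamma$. For $n>2\gamma$ let $\phi$ be odd, linear on
$[0,2\gamma]$, and equal to $\sqrt{\min(u,n)}$ for $u\ge2\gamma$. Then
$\Var_F\,\phi\ge2\gamma\ln\frac n{2\gamma}$ and $\|\phi'\|^2=2+\frac12\ln\frac n{2\gamma}$.
Letting $n\to\infty$ we get $\rho(F)\ge4\gamma$.~QED

\medskip
The weighted average of the forecasts, which V'yugin and Trunov also analyze, relies on
exponential concavity, and this property fails here. For all $A\ge\beta>0$ the class (i) with
$a=b=0$ contains the forecasts $(1-x)H_0+xH_A$, $0\le x\le\beta/A$. Their loss at $y=A$ is
$A(1-x)^2$, which is $\eta$-exponentially concave near $x=0$ only if $\eta\le1/(2A)$.

Part (i) gives an algorithm with no parameters.

\begin{corollary}\label{cor-scale}
Let $X_{i,t}$ have distribution function $F_{i,t}$ and finite mean $\mu_{i,t}$. Run
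Protocol 2 with\footnote{We have $s_t=0$ only if all experts announce the same point mass.
The learner then repeats this forecast, and the step does not affect the regret.}
$$
s_t=\min_{a\le b}\Bigl\{\frac{b-a}2
+2\max_i\max\bigl(E(a-X_{i,t})_+,\,E(X_{i,t}-b)_+\bigr)\Bigr\}.
$$
Then for all $T$ and all real outcomes
$$
R_T\le\max_{t\le T}\Bigl(\frac12\max_{i,j}|\mu_{i,t}-\mu_{j,t}|
+\max_iE|X_{i,t}-\mu_{i,t}|\Bigr)\ln N.
$$
If all forecasts are supported on some interval $[a,b]$, then also $R_T\le\frac{b-a}2\ln N$.
\end{corollary}
{\it Proof.} The minimized function is continuous and tends to infinity with $|a|+|b|$, so
the minimum exists. It is admissible by Theorem~\ref{th-const}(i). For the first bound take
$a=\min_i\mu_{i,t}$ and $b=\max_i\mu_{i,t}$; both expected excesses of $X_{i,t}$ are then at
most $\frac12E|X_{i,t}-\mu_{i,t}|$. For the second take the ends of the supporting interval.
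Now apply Theorem~\ref{th-regret}.~QED

\medskip
For example, suppose that the forecasts are Gaussian with standard deviations at most $\sigma$,
and that their means differ by at most $D$ at each step. The regret is at most
$(D/2+\sigma\sqrt{2/\pi})\ln N$, however far the means drift over time and however large the
outcomes are.

\subsection{Forecasts with heavy tails}

The next statement describes all solid classes with a time-independent regret bound. The
quantity in it is the one in the criterion of \citet{Muc72} for weighted Hardy inequalities.

\begin{corollary}\label{cor-crit}
Let $\K$ be solid with center $m$, and put
$$
\gamma=\sup_{F\in\K}\ \sup_{u>0}\ u\max\bigl(\Pr(X<m-u),\,\Pr(X>m+u)\bigr),
$$
where $X$ has distribution function $F$. Then $\gamma/2\le\kappa(\K)\le8\gamma$, and both
constants are attained. If $\gamma=\infty$, then $R^*_T(2,\K)\to\infty$ as $T\to\infty$.
\end{corollary}
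{\it Proof.} We may assume $\gamma>0$. The upper bound and its sharpness are
Theorem~\ref{th-const}(iii). Let $F\in\K$ and $p=\Pr(X>m+u)$. Keep half of the mass of
$(m+u,\infty)$ and move all the rest to $m$; this gives $G\in\K$. Let $\phi$ increase linearly
from $0$ to $\sqrt u$ on $[m,m+u]$ and be constant on either side. Then $\|\phi'\|=1$ and
$\Var_G\,\phi=u\frac p2(1-\frac p2)\ge up/4$. The left tail is treated in the same way, so
$\rho(\K)\ge\gamma/4$, and Theorem~\ref{th-lower} applies. The class of all distributions on
$[m,m+\gamma]$ has $\kappa=\gamma/2$.~QED

\medskip
Finally, let $\K_\alpha$ be the class defined by $\Pr(X>u)\le u^{-\alpha}$ and
$\Pr(X<-u)\le u^{-\alpha}$ for all $u>0$. For $\alpha\ge1$ its regret is bounded, by
Corollary~\ref{cor-crit}. For $\alpha\le\frac12$ these conditions allow infinite $\CRPS$.
The following theorem covers the remaining range.

\begin{theorem}\label{th-heavy}
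For $\frac12<\alpha<1$ there are constants $c_\alpha,C_\alpha>0$ such that for all $N\ge2$
and $T\ge\log_2N$
$$
c_\alpha T^{1/\alpha-1}(\ln N)^{2-1/\alpha}\le R^*_T(N,\K_\alpha)
\le C_\alpha T^{1/\alpha-1}(\ln N)^{2-1/\alpha}.
$$
\end{theorem}
{\it Proof.} For the upper bound put $A=(2T/\ln N)^{1/\alpha}$, so that $A^{-\alpha}\le\frac12$.
Project the forecasts and the outcomes onto $[-A,A]$. This restricts the integral defining
$\CRPS$ to $[-A,A]$. The projected forecasts satisfy condition (iii) of
Theorem~\ref{th-const} with $\gamma=A^{1-\alpha}$. Hence Protocol 2 produces forecasts $G_t$,
supported on $[-A,A]$, whose regret in the projected game is at most $8A^{1-\alpha}\ln N$.

Put $p(u)=\max(|u|,A)^{-\alpha}$, and let $F_t(u)$ be the point of $[p(u),1-p(u)]$ nearest
to $G_t(u)$. Then $F_t(u)=p(u)$ for $u<-A$ and $F_t(u)=1-p(u)$ for $u\ge A$, and
$F_t\in\Gamma$. For $0\le x\le p\le1$ and $\omega\in\{0,1\}$ we have
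$(p-\omega)^2\le(x-\omega)^2+p^2$, and a symmetric inequality holds near $1$. Therefore, for
every $i$,
$$
(F_t(u)-\omega)^2\le p(u)^2+
\begin{cases}(G_t(u)-\omega)^2,&|u|<A,\\(F_{i,t}(u)-\omega)^2,&|u|>A.\end{cases}
$$
Take $\omega=H_{y_t}(u)$, integrate, and sum over $t$. We obtain
$$
R_T\le8A^{1-\alpha}\ln N+T\|p\|^2=\Bigl(8+\frac{2\alpha}{2\alpha-1}\Bigr)A^{1-\alpha}\ln N,
$$
which has the required order.

For the lower bound put $d=\lfloor\log_2N\rfloor$, $n=\lfloor T/d\rfloor$ and now
$A=n^{1/\alpha}$. The forecasts $P_x=(1-x)H_0+xH_A$ with $0\le x\le1/n$ belong to $\K_\alpha$.
Draw the outcomes independently from $P_{1/(2n)}$. Divide the first $dn$ steps into $d$ blocks
of length $n$. Throughout each block an expert predicts either $P_0$ or $P_{1/n}$, and each of
the $2^d$ patterns is followed by some expert. On the remaining steps all experts predict
$P_{1/(2n)}$.

If $S$ outcomes in a block equal $A$, the loss of $P_x$ on this block is $A(nx^2-2Sx+S)$.
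So $P_0$ (if $S=0$) or $P_{1/n}$ (if $S\ge1$) loses at least $A/(4n)$ less than $P_{1/(2n)}$.
Some expert makes the better choice in every block. By (\ref{proper}) no learner has a smaller
expected loss than $P_{1/(2n)}$. Thus $R^*_T(N,\K_\alpha)\ge\frac d4n^{1/\alpha-1}$, and it
remains to use $n\ge T/(2d)$ and $d\ge\frac12\log_2N$.~QED

\section{Conclusion}

Mixability of $\CRPS$ does not require bounded outcomes or bounded forecasts. It is governed
by the spread of the experts' forecasts. On a solid tail class the optimal coefficient of
$\ln N$ in the regret is exactly twice the largest spread. It is attained by AA with the convex
minorant rule, and the learning rate can be chosen online. The known coefficient
$\frac{b-a}2$ is the value of this quantity for distributions on an interval. Among solid
classes, time-independent bounds extend precisely to tails of order $1/u$.

For a general solid class which is not a tail class, Corollary~\ref{cor-crit} determines the
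mixability constant only up to an absolute factor. Our proofs use the order of the real line,
and we leave open the corresponding exact constants for multivariate scores.

\end{document}
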